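# A SUBGRADIENT EXTRAGRADIENT METHOD OF NEARLY OPTIMAL DETERMINISTIC EVALUATION COMPLEXITY FOR COMMON SOLUTIONS OF MONOTONE VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Promkam, Kheawborisut and Khuangsatung proved that an inertial parallel subgradient extragradient method converges weakly to a common solution of $N$ monotone, $L$-Lipschitz variational inequalities in a Hilbert space, provided one exists. Under the same assumptions on the problem, we give a different deterministic method that does not use $L$ and converges in norm. With an initial step size of at least $1/(4L)$, it brings all $N$ residuals below $\varepsilon$ after $O(N\kappa+\sqrt N\,\kappa^2)$ operator evaluations, up to logarithmic factors. Here $\kappa=LD/\varepsilon$, and $D$ is the initial distance to the solution set. For $N\ge3$ and in infinite dimension, this worst-case bound is optimal among deterministic methods up to logarithmic factors, while the parallel method needs nearly $N\kappa^2$ evaluations. Our method also projects onto polyhedra, and that work is not counted.

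*2020 Mathematics Subject Classification:* 47H05, 47J25, 65K15, 90C60.
*Keywords:* Subgradient extragradient algorithm, common solution, strong convergence, oracle complexity.

## 1. Introduction

In what follows, $H$ denotes a real Hilbert space and $C\subset H$ a nonempty closed convex set. For $A:H\to H$, we write $\mathrm{VI}(C,A)$ for the set of $x\in C$ satisfying the *variational inequality*
$$\langle Ax,y-x\rangle\ge0,\qquad\forall y\in C.$$
Given monotone $L$-Lipschitz operators $A_1,\dots,A_N$, we look for a point of $F=\bigcap_{i=1}^N\mathrm{VI}(C,A_i)$, which is assumed nonempty.

The classical method for one operator is the extragradient method of Korpelevich [10]. In 2011, Censor et al. [4] replaced its second projection by a projection onto a half-space. Their step sends $w$ to $P_{T_w}(w-\lambda Ay)$, where
$$y=P_C(w-\lambda Aw),\qquad T_w=\{\xi\in H:\langle w-\lambda Aw-y,\xi-y\rangle\le0\}.\tag{1.1}$$
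For several operators, strongly convergent hybrid and viscosity methods were given by Censor et al. [5], Hieu [8] and Suantai et al. [18].

In 2026, Promkam et al. [14], building on Shehu et al. [15], studied the scheme
$$\begin{cases}w_n=x_n+\theta_n(x_n-x_{n-1}),\\ x_{n+1}=(1-\alpha_n)x_n+\alpha_n\sum_{i=1}^Na_i\big(\beta_nw_n+(1-\beta_n)z_n^i\big),\end{cases}\tag{1.2}$$
where $z_n^i$ is the result of the step (1.1) for $A_i$ at $w_n$ with a self-adaptive step size. Their main theorem [14, Theorem 3.5] gives weak convergence to a point of $F$. They obtain norm convergence when every $A_i$ is strongly monotone.

These theorems are qualitative. To measure the work needed, fix a starting point $x_0$ and a step size $\lambda_0>0$, and put
$$R(x)=\max_{1\le i\le N}\frac{\|x-P_C(x-\lambda_0A_ix)\|}{\lambda_0},\qquad D=\operatorname{dist}(x_0,F),\qquad\kappa=\frac{LD}{\varepsilon}.$$
The function $R$ vanishes exactly on $F$, and $R(x)=\max_i\|A_ix\|$ when $C=H$. We ask how many evaluations of individual operators are needed to reach $R(x)\le\varepsilon$.

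For $N=1$, anchoring achieves order $\kappa$, up to a logarithm [6, 21]. Recent adaptive methods [13, 16] also treat one variational inequality. Carmon et al. [3] determined the dependence on $N$ for minimizing a maximum of convex functions, but their method relies on function values. For general monotone families, evaluating every operator and following the largest residual gives $O(N\kappa^2)$ evaluations by the usual summation argument. We know of no better earlier bound.

Our contributions are the following.

First, we construct a method that converges strongly to $P_Fx_0$ without knowing $L$ or $D$. If $L\ge1/(4\lambda_0)$, it needs
$$N\kappa+\sqrt N\,\kappa^2\tag{1.3}$$
evaluations, up to constant and logarithmic factors (Theorem 3.7). Strong convergence alone is known for hybrid methods, so the new part is (1.3).

Second, for $N\ge3$, $\kappa\ge9$ and $C=H$ of infinite dimension, every deterministic method needs (1.3) evaluations in the worst case, up to a factor $O(\log^2\kappa)$ (Theorem 4.2).

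Third, in that setting (1.2) needs at least a constant times $N\kappa^2/\log^2\kappa$ evaluations, whatever its parameters are (Corollary 4.3). The gain is therefore a factor $\min\{\sqrt N,\kappa\}$, up to logarithms, and it requires a change of algorithm.

Several tools are borrowed. We use shrinking projections [19], the relative-error view of extragradient steps [17], and averages of points in the graph of a monotone operator [11]. Our balancing rule is in the spirit of Blackwell's approachability argument [2], and our dyadic sums follow the Rademacher–Menshov decomposition. The lower bound uses a resisting oracle [12], and its term $N\kappa$ adapts an argument of Woodworth and Srebro [20].

Section 2 collects auxiliary facts. Section 3 presents and analyzes the method, Section 4 constructs the worst-case examples, and Section 5 concludes.

## 2. Preliminaries

An operator $A$ is *monotone* if $\langle Ax-Ay,x-y\rangle\ge0$ for all $x,y$ in its domain. It is *firmly nonexpansive* if $\langle Ax-Ay,x-y\rangle\ge\|Ax-Ay\|^2$, in which case it is monotone and $1$-Lipschitz. The normal cone operator $N_C$ is monotone, and $x\in\mathrm{VI}(C,A)$ if and only if $0\in Ax+N_C(x)$. For continuous monotone $A$, the set $\mathrm{VI}(C,A)$ is closed and convex.

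**Lemma 2.1** ([1]). *Let $Q\subset H$ be nonempty, closed and convex. Then $I-P_Q$ is firmly nonexpansive, and*
$$\|\xi-P_Qx\|^2\le\|\xi-x\|^2-\|P_Qx-x\|^2,\qquad\forall x\in H,\ \xi\in Q.$$

**Lemma 2.2** (cf. [7]). *For $x,a\in H$, the function $\lambda\mapsto\|x-P_C(x-\lambda a)\|/\lambda$ is nonincreasing on $(0,\infty)$.*

*Proof.* Put $v_\lambda=(x-P_C(x-\lambda a))/\lambda$, so that $v_\lambda-a\in N_C(x-\lambda v_\lambda)$. Monotonicity of $N_C$ and the Cauchy–Schwarz inequality give
$$(\|v_\lambda\|-\|v_\mu\|)(\lambda\|v_\lambda\|-\mu\|v_\mu\|)\le0.$$
This excludes $\|v_\lambda\|<\|v_\mu\|$ when $\lambda<\mu$. □

For an even integer $q\ge2$ and $Y=(Y^1,\dots,Y^N)\in H^N$, define
$$\|Y\|_q=\Big(\sum_i\|Y^i\|^q\Big)^{1/q},\qquad J^i(Y)=\|Y\|_q^{2-q}\|Y^i\|^{q-2}Y^i,\qquad J^i(0)=0.$$
The next estimates are standard.

**Lemma 2.3.** *For $Y,\Delta\in H^N$, we have $\sum_i\langle J^i(Y),\Delta^i\rangle\le\|Y\|_q\|\Delta\|_q$ and*
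$$\|Y+\Delta\|_q^2\le\|Y\|_q^2+2\sum_i\langle J^i(Y),\Delta^i\rangle+(q-1)\|\Delta\|_q^2.$$

*Proof.* The first estimate is Hölder's inequality. The function $\frac12\|\cdot\|_q^2$ has the continuous gradient $(J^i)_i$. At $Z\ne0$, its second derivative in the direction $\Delta$ is at most
$$(q-1)\|Z\|_q^{2-q}\sum_i\|Z^i\|^{q-2}\|\Delta^i\|^2\le(q-1)\|\Delta\|_q^2.$$
Integrating twice gives the second estimate. □

**Lemma 2.4** ([9]). *A firmly nonexpansive map $G$ from a subset of a Euclidean space $V$ into $V$ has a firmly nonexpansive extension to $V$.*

This is Kirszbraun's theorem applied to the nonexpansive map $2G-I$.

## 3. Main result

We keep conditions (a)–(c) of [14, Assumption 3.1].

**Assumption 3.1.**

(a) $C\subset H$ is nonempty, closed and convex.
(b) $A_1,\dots,A_N:H\to H$ are monotone and Lipschitz continuous.
(c) $F\ne\emptyset$.

In the analysis, $L$ is any common Lipschitz constant with $L\ge1/(4\lambda_0)$. Put $\Lambda=\lceil\log_2(2N)\rceil$ and $q=2\Lambda$, and let $S_*$ be the largest power of two not exceeding $\sqrt{N\Lambda^3}$. Then
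$$N^{1/q}\le\sqrt2,\qquad1+\log_2S_*\le2\Lambda.$$

A *probe* of $A_i$ at $w$, with the current step size $\lambda$, computes $y$ and $T_w$ from (1.1) with $A=A_i$, together with
$$g=w-P_{T_w}(w-\lambda A_iy).$$
It costs two evaluations and one projection onto $C$. The probe is *regular* if $\lambda\|A_iw-A_iy\|\le\frac12\|w-y\|$.

If $S=2^{m-1}$, the *dyadic intervals* are the sets obtained from $\{1,\dots,S\}$ by repeated halving, including the whole set. Each index belongs to $m$ of them. Sums over $I$ below run over dyadic intervals.

**Algorithm 1** (Balanced Subgradient Extragradient Method)**.**

**Initialization:** Choose $x_0\in H$ and $\lambda_0>0$. Stop if $R(x_0)=0$. Otherwise set $Q=H$, $z=x_0$, $\lambda=\lambda_0$, $\rho=R(x_0)$, $S=1$ and $k=0$.

**Iterative Steps:** Steps 1–3 form a *cycle*. As soon as a probe is not regular, halve $\lambda$, *abandon* the cycle and return to Step 1, keeping $Q,z,\rho,S,k$.

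**Step 1.** Set $m=1+\log_2S$ and $\delta=\lambda\rho/(144\sqrt S)$.

**Step 2.** For $s=1,\dots,S$, perform the following *sweep*, which produces one record $(z_s^i,y_s^i,g_s^i)$ for each $i$. From the earlier sweeps of this cycle, compute
$$o_s^i=\frac1m\sum_{I\ni s}\ \sum_{t\in I,\,t<s}g_t^i,\qquad Y_{s-1}^i=\sum_{t<s}\Big(z_t^i-\frac1N\sum_jz_t^j\Big),$$
$$\nu^i=J^i(Y_{s-1})-\frac1N\sum_jJ^j(Y_{s-1}).$$
A *trial of $i$* probes $A_i$ at $z-o_s^i$ and treats the result $(y,g)$ as follows.

- If $\langle g,z-y\rangle\le\delta\|g\|$, the trial is *accepted*. Set $(z_s^i,y_s^i,g_s^i)=(z,y,g)$, overwriting any previous value.
- Otherwise it is *rejected*. Set $Q\leftarrow Q\cap\{\xi:\langle g,\xi-y\rangle\le0\}$ and $z\leftarrow P_Qx_0$.

The sweep has two parts.

(a) For each $i$ in turn, repeat trials of $i$ until one is accepted.
(b) Until $N(m-1)$ further trials have been accepted, choose an index $i$ maximizing $\langle\nu^i,z_s^i-z\rangle$ for the current $z$, and make one trial of $i$.

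**Step 3.** Put $x=\frac1{NS}\sum_{i,s}z_s^i$ and probe each $A_i$ at $x$, obtaining $(y^i,g^i)$. If $\max_i\|x-y^i\|\le\lambda\rho/2$, the cycle is *successful*: set $k\leftarrow k+1$, $x_k=x$ and $\rho\leftarrow\rho/2$. Otherwise it is *unsuccessful*: set $S\leftarrow\min\{2S,S_*\}$. Go to Step 1.

**Remark 3.2.** Every probe is regular when $\lambda\le1/(2L)$. Hence $1/(4L)\le\lambda\le\lambda_0$ throughout, and at most $\log_2(4\lambda_0L)$ cycles are abandoned.

The corrections $o_s^i$ take the place of the inertial term in (1.2). They keep the partial sums of each operator's responses small. Part (b) makes the records of different operators have almost the same mean.

**Lemma 3.3.** *A regular probe of $A_i$ at $w$ satisfies $g\in\lambda(A_i+N_C)(y)$. With $d=\|w-y\|$,*
$$\|g\|\le\tfrac32d,\qquad\langle g,w-y\rangle\ge\tfrac12d^2,\qquad2\langle g,w-y\rangle\ge\|g\|^2+\tfrac34d^2.\tag{3.1}$$

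*Proof.* The vector $v=w-\lambda A_iw-y$ belongs to $N_C(y)$. Projection onto $T_w$ subtracts a nonnegative multiple of $v$, so $g=\lambda A_iy+\tau v$ for some $\tau\ge0$. This proves the inclusion. Since $y=P_{T_w}(w-\lambda A_iw)$, nonexpansiveness gives
$$\|g-(w-y)\|\le\lambda\|A_iw-A_iy\|\le d/2.$$
All three inequalities follow from this estimate. □

**Lemma 3.4.** *We always have $F\subset Q$ and $\|z-x_0\|\le D$. If $z'$ is a later value of $z$, then*
$$\|z'-z\|^2\le\|z'-x_0\|^2-\|z-x_0\|^2.\tag{3.2}$$
*A rejected trial increases $\|z-x_0\|^2$ by more than $\delta^2$. In particular, every cycle ends.*

*Proof.* For $p\in F$, Lemma 3.3 and monotonicity give $\langle g,p-y\rangle\le0$ at every regular probe. Thus $F\subset Q$ and $\|z-x_0\|\le D$. The sets $Q$ decrease, so Lemma 2.1 gives (3.2). At a rejected trial, the new half-space is at distance more than $\delta$ from $z$, and (3.2) gives the stated increase. □

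For the next two lemmas, fix a cycle that is not abandoned. Let $e_s$ be the increase of $\|z-x_0\|^2$ during sweep $s$, and put
$$e(I)=\sum_{s\in I}e_s,\qquad E=\sum_{s=1}^Se_s.$$
By (3.2), any two values taken by $z$ during the sweeps in $I$ are within $\sqrt{e(I)}$ of each other. The numbers $E$ of all cycles sum to at most $D^2$.

**Lemma 3.5.** *For every $i$, the point $x$ of Step 3 satisfies*
$$\Big\|\frac1S\sum_sz_s^i-x\Big\|\le\frac{\sqrt{12\Lambda E}}S.$$

*Proof.* During part (b) of sweep $s$, consider $B=\sum_i\langle\nu^i,z_s^i\rangle$. Since $\sum_i\nu^i=0$, we have $B=\sum_i\langle\nu^i,z_s^i-z\rangle$ for every $z$. The selected term is therefore at least $B/N$. An accepted trial subtracts this term from $B$, and a rejected trial leaves $B$ unchanged. If $B_0$ is the value at the start of (b), the final value satisfies
$$B\le e^{-(m-1)}\max\{B_0,0\}\le\max\{B_0,0\}/S.$$

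Put $\Delta^i=z_s^i-\frac1N\sum_jz_s^j$ and $\varphi_s=\|Y_s\|_q$. Throughout (b),
$$B=\sum_i\langle J^i(Y_{s-1}),\Delta^i\rangle,\qquad\|\Delta\|_q\le N^{1/q}\sqrt{e_s}\le\sqrt{2e_s}.$$
Lemma 2.3 gives $B_0\le\varphi_{s-1}\sqrt{2e_s}$, and then
$$\varphi_s^2\le\varphi_{s-1}^2+\frac{2\varphi_{s-1}\sqrt{2e_s}}S+2(q-1)e_s\le(1+S^{-2})\varphi_{s-1}^2+2qe_s.$$
Since $\varphi_0=0$ and $(1+S^{-2})^S\le3$, we get $\varphi_S^2\le12\Lambda E$. The vector in the statement is $Y_S^i/S$. □

**Lemma 3.6.** *In Step 3,*
$$\max_i\|x-y^i\|\le36\,\delta\sqrt S+\frac{14\Lambda\sqrt E}S.$$

*Proof.* Fix $i$ and omit it from the final records $(z_s,y_s,g_s)$ and from $o_s$. Put $\sigma=\delta\sqrt S$, $d_s=\|z_s-o_s-y_s\|$ and
$$\Psi_s=\frac1m\sum_I\Big\|\sum_{t\in I,\,t\le s}g_t\Big\|^2.$$
Then $\Psi_0=0$ and $\Psi_s-\Psi_{s-1}=2\langle g_s,o_s\rangle+\|g_s\|^2$. By (3.1) and the acceptance test,
$$\Psi_s-\Psi_{s-1}+\tfrac34d_s^2\le2\langle g_s,z_s-y_s\rangle\le3\delta d_s\le\tfrac14d_s^2+9\delta^2.$$
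Summation gives
$$\Psi_s+\frac12\sum_{t\le s}d_t^2\le9\sigma^2\quad(s\le S),\qquad\sum_{s=1}^S\langle g_s,z_s-y_s\rangle\ge0.\tag{3.3}$$
By convexity, $\|o_s\|^2\le\Psi_{s-1}\le9\sigma^2$. The mean of the $d_s$ is at most $\sqrt{18}\,\sigma$. Hence (3.1) and Lemma 3.5 show that the means $\bar g$ and $\bar y$ of the $g_s$ and $y_s$ satisfy
$$\|\bar g\|\le\tfrac32\sqrt{18}\,\sigma,\qquad\|\bar y-x\|\le(3+\sqrt{18})\sigma+\frac{\sqrt{12\Lambda E}}S.\tag{3.4}$$

Next we estimate $\Gamma=\frac1S\sum_s\langle g_s,y_s-x\rangle$. For a dyadic interval $I$ with parent $I^+$, put $\zeta_I=z_{\min I}-z_{\min I^+}$. For the whole interval, put $\zeta_I=z_1-x$. Then
$$z_s-x=\sum_{I\ni s}\zeta_I.$$
We have $\zeta_I=0$ for left halves and $\|\zeta_I\|^2\le e(I^+)$ for right halves. Also $\|z_1-x\|^2\le E$, because $x$ is a mean of values of $z$ from this cycle. Each of the $m$ levels thus contributes at most $E$ to $\sum_I\|\zeta_I\|^2$. By (3.3) and the Cauchy–Schwarz inequality,
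$$S\Gamma\le\sum_s\langle g_s,z_s-x\rangle=\sum_I\Big\langle\sum_{s\in I}g_s,\zeta_I\Big\rangle\le\sqrt{m\Psi_S}\sqrt{mE}\le3m\sigma\sqrt E.$$
Writing $\Gamma_+=\max\{\Gamma,0\}$, we obtain
$$\sqrt{2\Gamma_+}\le\sigma+\frac{3m\sqrt E}{2S}.\tag{3.5}$$

All probes of the cycle use the same $\lambda$, so Lemma 3.3 gives $\langle g_s-g^i,y_s-y^i\rangle\ge0$. Average over $s$ and put $d=\|x-y^i\|$. By (3.1),
$$\tfrac12d^2\le\langle g^i,x-y^i\rangle\le\Gamma+\langle\bar g,x-y^i\rangle-\langle g^i,\bar y-x\rangle\le\Gamma+d\big(\|\bar g\|+\tfrac32\|\bar y-x\|\big).$$
Therefore $d\le\sqrt{2\Gamma_+}+2\|\bar g\|+3\|\bar y-x\|$. Insert (3.4) and (3.5), and use $10+6\sqrt{18}<36$ and $\frac32m+3\sqrt{12\Lambda}\le14\Lambda$. □

**Theorem 3.7.** *Suppose that Assumption 3.1 holds and $x_0\notin F$. Then Algorithm 1 generates an infinite sequence $\{x_k\}$ with $R(x_k)\le2^{-k}R(x_0)$, and $x_k\to P_Fx_0$ in norm.*

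*Moreover, let $L\ge1/(4\lambda_0)$ be a common Lipschitz constant, $0<\varepsilon<R(x_0)$ and $\kappa=LD/\varepsilon$. A point $x_k$ with $R(x_k)\le\varepsilon$ is produced after at most*
$$c\Big(\Lambda^{3/2}\sqrt N\,\kappa^2+\Lambda^2N\kappa+\Lambda N\log_2(4\lambda_0L)\Big)\tag{3.6}$$
*evaluations of individual operators and projections onto $C$, where $c$ is an absolute constant.*

*Proof.* Lemma 2.2 and the test in Step 3 give $R(x_k)\le2^{-k}R(x_0)$, which is the value of $\rho$ once $x_k$ has been produced. Comparing $x_0$ with $P_Fx_0$ gives $R(x_0)\le(2/\lambda_0+L)D\le9LD$. In particular, $9\kappa>1$.

Consider only the cycles that start with $\rho>\varepsilon$. They satisfy $D/(\lambda\rho)\le4\kappa$. By Lemma 3.4 and the choice of $\delta$, they contain at most $576^2S_*\kappa^2$ rejected trials in total. Apart from rejected trials, a cycle makes at most $NmS+N\le3\Lambda NS$ probes. It remains to bound the sum of $S$ over these cycles.

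Since $36\delta\sqrt S=\lambda\rho/4$, Lemma 3.6 shows that an unsuccessful cycle satisfies
$$S<\frac{56\Lambda\sqrt E}{\lambda\rho}\le224\Lambda\kappa\frac{\sqrt E}D.\tag{3.7}$$
Only unsuccessful cycles increase $S$, and $\lambda\rho$ never increases. Thus every cycle starts with $S\le1+112\Lambda D/(\lambda\rho)$. We divide the cycles into three groups.

(i) *Successful or abandoned cycles.* Each halves $\lambda\rho$, so the numbers $D/(\lambda\rho)$ sum to at most $8\kappa$. There are at most $\lceil\log_2(9\kappa)\rceil+\log_2(4\lambda_0L)$ such cycles. Their values of $S$ sum to $O(\Lambda\kappa+\log_2(4\lambda_0L))$.

(ii) *Unsuccessful cycles with $S<S_*$.* Their values of $S$ are distinct powers of two below $224\Lambda\kappa$, and so sum to $O(\Lambda\kappa)$.

(iii) *Unsuccessful cycles with $S=S_*$.* Squaring (3.7) and using $\sum E\le D^2$ shows that their values of $S$ sum to at most $(224\Lambda\kappa)^2/S_*$.

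The total number of probes is therefore
$$O\Big(S_*\kappa^2+\frac{\Lambda^3N\kappa^2}{S_*}+\Lambda^2N\kappa+\Lambda N\log_2(4\lambda_0L)\Big).$$
This gives (3.6), which also absorbs the $N$ initial evaluations. Since $\varepsilon$ can be arbitrarily small, all the $x_k$ are defined.

By Lemma 3.4, $\|z-x_0\|^2$ is nondecreasing and bounded. So (3.2) shows that the successive values of $z$ converge in norm to some $z_\infty$ with $\|z_\infty-x_0\|\le D$. Each $x_k$ is a mean of values of $z$ from its own cycle, hence $x_k\to z_\infty$. Continuity of $R$ gives $z_\infty\in F$, and therefore $z_\infty=P_Fx_0$. □

We next add a fixed point constraint, as in [14, Theorem 3.9]. Let $T:H\to H$ be quasi-nonexpansive, that is, $\|Tx-p\|\le\|x-p\|$ for all $x\in H$ and $p\in\mathrm{Fix}(T)\neq\emptyset$.

**Algorithm 2.** Run Algorithm 1 with two changes. If $R(x_0)=0$, start with $\rho=1$ instead of stopping. Before each cycle, set
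$$Q\leftarrow Q\cap\{\xi:\|Tz-\xi\|\le\|z-\xi\|\},\qquad z\leftarrow P_Qx_0.$$

**Theorem 3.8.** *Suppose that Assumption 3.1 holds, $T$ is quasi-nonexpansive, $I-T$ is demiclosed at zero, and $\Omega=F\cap\mathrm{Fix}(T)\ne\emptyset$. Then Algorithm 2 converges in norm to $P_\Omega x_0$. For $L$ and $\varepsilon$ as in Theorem 3.7, the bound (3.6) for reaching $R(x_k)\le\varepsilon$ holds with $D=\operatorname{dist}(x_0,\Omega)$.*

*Proof.* The added half-spaces contain $\Omega$. The preceding proofs therefore apply with $\Omega\subset Q$ and the new $D$. They give (3.6) and $x_k\to z_\infty\in F$ with $\|z_\infty-x_0\|\le D$. The added update moves $z$ by at least $\frac12\|z-Tz\|$, so $z-Tz\to0$ along these updates. Demiclosedness gives $z_\infty\in\mathrm{Fix}(T)$, whence $z_\infty=P_\Omega x_0$. □

## 4. Worst-case examples

We compare methods by lower bounds rather than by numerical tests. In this section $H$ is infinite-dimensional, $C=H$ and $x_0=0$. A *deterministic method* repeatedly chooses a query $(i,w)$ and receives $A_iw$. Its queries and its output may depend arbitrarily on $N,L,D,\varepsilon$ and on the earlier answers. We write $\xi[u]=\langle\xi,u\rangle$.

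The following lemma is the source of the factor $\sqrt N$. It builds an operator that compares two coordinates $u$ and $v$ on a certain region, although none of its earlier answers involves $v$.

**Lemma 4.1.** *Let $h,M,\eta>0$ satisfy $M^2\ge4(h+1)$, $M\eta\ge2h$ and $\eta\le M$. Let $u,v,f_1,f_2,\dots$ be orthonormal. There is a rule that answers successive points $w_t\in\operatorname{span}\{u,f_1,\dots,f_{t-1}\}$ by vectors $g_t\in\operatorname{span}\{u,f_1,\dots,f_t\}$ and has the following property.*

*For each $j\ge0$, there is a firmly nonexpansive self-map $G$ of $V_j=\operatorname{span}\{u,v,f_1,\dots,f_j\}$ such that:*

1. *$G(0)=0$ and $G(w_t)=g_t$ for $t\le j$;*
2. *$G$ vanishes at $p_j^-=h(u+v)+\eta\sum_{t\le j}f_t$ and at $p_j^+=h(u+v)+2M\sum_{t\le j}f_t$;*
3. *$G=u-v$ on $\Xi_j=\{\xi\in V_j:\xi[v]\le h,\ \xi[u]-\xi[v]\ge2,\ \xi[f_t]\ge M\text{ for all }t\le j\}$.*

*Proof.* Define
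$$\Phi\big((x,g),(x',g')\big)=\langle g-g',x-x'\rangle-\|g-g'\|^2.$$
By Lemma 2.4, it suffices to keep $\Phi\ge0$ between all the pairs $(x,G(x))$ prescribed in 1–3. This holds among $(0,0)$ and the pairs from 2 and 3, because $\xi[u]-\xi[v]\ge2=\|u-v\|^2$ on $\Xi_j$.

Suppose that $g_1,\dots,g_{j-1}$ have been chosen. Let $\mathcal B$ consist of all the pairs prescribed at stage $j$ except $(w_j,g_j)$. Their second components are orthogonal to $f_j$, so $\Phi\ge0$ on $\mathcal B\times\mathcal B$ by induction. We need $g\in W=V_j\cap v^\perp$ with $\Phi((w_j,g),\beta)\ge0$ for every $\beta\in\mathcal B$.

Each condition defines a compact set of vectors $g$, so it is enough to treat finitely many $\beta$. The functions $g\mapsto\Phi((w_j,g),\beta)$ are concave and tend to $-\infty$ at infinity. By the minimax theorem, it suffices to find, for each finitely supported probability vector $\omega$ on $\mathcal B$, some $g\in W$ with $\sum_\beta\omega_\beta\Phi((w_j,g),\beta)\ge0$.

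Let $(\bar x,\bar g)$ be the $\omega$-mean of the pairs. Expanding gives
$$\sum_\beta\omega_\beta\Phi((w_j,g),\beta)=\langle g-\bar g,w_j-\bar x\rangle-\|g-\bar g\|^2+\frac12\sum_{\beta,\gamma}\omega_\beta\omega_\gamma\Phi(\beta,\gamma).\tag{4.1}$$
Let $\omega'$ and $\omega''$ be the total weights of the pairs from 2 and from 3, respectively. Then
$$\bar g[v]=-\omega'',\qquad\bar x[v]\le h(\omega'+\omega''),\qquad\bar x[f_j]\ge\eta\omega'+M\omega''.$$
Choose $g=\bar g+\omega''v-\frac12\bar x[f_j]f_j\in W$. Since $w_j[v]=w_j[f_j]=0$, the expression (4.1) is at least
$$\tfrac14\bar x[f_j]^2-\omega''\bar x[v]-(\omega'')^2\ge\Big(\frac{M^2}4-h-1\Big)(\omega'')^2+\Big(\frac{M\eta}2-h\Big)\omega'\omega''\ge0.\qquad\square$$

**Theorem 4.2.** *There is an absolute constant $c'>0$ with the following property. Let $H$ be infinite-dimensional, $N\ge3$ and $\kappa=LD/\varepsilon\ge9$. Suppose that a deterministic method makes at most*
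$$c'\Big(N\kappa+\frac{\sqrt N\,\kappa^2}{\log^2\kappa}\Big)$$
*queries. Then there are monotone $L$-Lipschitz operators $A_1,\dots,A_N$ on $H$, with a common zero of norm at most $D$, for which its output satisfies $\max_i\|A_ix\|>\varepsilon$.*

*Proof.* We construct firmly nonexpansive operators with a common zero $p$ such that $\|p\|\le\kappa/2$ and $\max_i\|A_ix\|>1/2$. The rescaling $\xi\mapsto2\varepsilon A_i(L\xi/(2\varepsilon))$ then gives the statement.

Divide the queries into $n$ *rounds* of $N_0=\lfloor(N-1)/2\rfloor\ge N/4$ queries each, adding dummy queries if necessary. Fix $h>0$. The values of $n$ and $h$ are specified below. We choose unit vectors while the method runs, each orthogonal to all the vectors chosen earlier and to all the query points received so far. Those chosen after round $n$ are also orthogonal to the output $x$.

*Links.* For $r=1,\dots,n$, use a vector $a_r$ in *layer* $r-1$ and a vector $b_r$ in layer $r$. Layer $0$ is chosen at the start, and layer $r$ immediately after round $r$. Every operator $A_i$ with $i\ge2$ that is not queried in round $r$ receives the summand
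$$\tfrac12(\xi[a_r]-\xi[b_r])(a_r-b_r).$$
At least half of $A_2,\dots,A_N$ receive it.

*Gates.* We use the construction twice, first without gates and then with them. When gates are present, take
$$n=2^\ell-1,\qquad h=4(\ell+1),\qquad M^2=4h\sqrt N,\qquad\eta^2=h/\sqrt N,$$
with $\ell\ge1$. These numbers satisfy the hypotheses of Lemma 4.1.

Let $\pi(r)$ be obtained from $r$ by changing its lowest nonzero binary digit to zero. Gate $r$ uses a vector $u_r$ in layer $\pi(r)$ and a vector $v_r$ in layer $r$. It is *open* during the rounds $\pi(r)+1,\dots,r$. These intervals have $\ell$ possible lengths, and those of equal length are disjoint. Hence at most $\ell$ gates are open at any time.

For each gate $r$ and each $i\ge2$, run a separate copy of the rule in Lemma 4.1. Whenever $A_i$ is queried while the gate is open, choose a new *auxiliary* vector $f_t$ and apply the rule to the projection of the query point onto $\operatorname{span}\{u_r,f_1,\dots,f_{t-1}\}$.

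After round $r$, the lemma provides a map $G_{r,i}$. This map, composed with the orthogonal projection onto its domain, becomes a summand of $A_i$. Let $i(r)\ge2$ be an index queried least often while gate $r$ was open. Call the auxiliary vectors of $G_{r,i(r)}$ the *selected* vectors of gate $r$.

*The first operator.* Put $A_1=I-P_K$, where $K$ is the closed convex set of all $\xi$ satisfying these conditions:

- all coordinates of $\xi$ in layer $r$ have a common value $s_r\ge0$, and $s_0=h$;
- $\xi[f]\ge0$ for every auxiliary vector $f$;
- $\xi[f]\ge2Ms_r/h$ for every selected vector $f$ of gate $r$.

The summands of each $A_i$, $i\ge2$, act on mutually orthogonal subspaces. Thus all $N$ operators are firmly nonexpansive.

*Consistency of the answers.* We check that the value of the final operator at a query $(i,w)$ in round $t$ is available when the query is made.

Let $i\ge2$. Links and gates with $r<t$ are already defined. Link $t$ is not given to $A_i$, and later links vanish at $w$. Gates that have not yet opened are evaluated at $0$ and contribute $0$. Open gates contribute the answers prescribed by Lemma 4.1.

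Let $i=1$. The set $K$ is a product, with one factor for each layer $r$ together with the selected vectors of gate $r$, and a half-line for each other auxiliary vector. The factors with $r<t$ are known. For $r\ge t$, the coordinates of $w$ in layer $r$ vanish. Replacing the negative auxiliary coordinates of $w$ by zero is then the projection onto the larger set defined only by $\xi[f]\ge0$, and the result lies in the factor. It is therefore the projection onto the factor, whichever index $i(r)$ is chosen later.

*The output.* Suppose that $\max_i\|A_ix\|\le1/2$. Then $\tilde x=P_Kx$ satisfies $\|\tilde x-x\|\le1/2$ and $\|A_i\tilde x\|\le1$ for all $i$. Let $s_r$ be its layer values. Since $x[b_n]=0$,
$$s_n\le1/2.\tag{4.2}$$
Averaging the contributions of the links to $\|A_i\tilde x\|^2$ over $i\ge2$ gives
$$\sum_{r=1}^n(s_{r-1}-s_r)^2\le4.\tag{4.3}$$

*Case 1: no gates.* Take $n=\lfloor\kappa/9\rfloor$ and $h=3\sqrt n$. By (4.3), $s_n\ge h-2\sqrt n\ge1$, contradicting (4.2). The point $p$ with coordinate $h$ on all $2n$ layer vectors is a common zero, and $\|p\|=\sqrt{18}\,n\le\kappa/2$. So $nN_0$ queries do not suffice, and this number is at least a constant times $N\kappa$.

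*Case 2: with gates.* Let $b(r)\le\ell$ be the number of nonzero binary digits of $r$. We prove by induction that
$$s_r\ge h-2b(r).\tag{4.4}$$
This is clear for $r=0$. For $r\ge1$, the induction hypothesis and (4.3) give $s_r\ge s_{r-1}-2\ge h/2$. Hence $\tilde x[f]\ge M$ for every selected vector of gate $r$.

If $s_r>h$, then (4.4) holds. Otherwise we must have $s_{\pi(r)}-s_r<2$, since the opposite inequality and Lemma 4.1(3) would give $\|A_{i(r)}\tilde x\|\ge\sqrt2$. As $b(\pi(r))=b(r)-1$, this proves (4.4). In particular $s_n\ge h/2$, again contradicting (4.2).

Let $p$ have coordinate $h$ on the $4n$ layer vectors, $2M$ on the selected vectors, and $\eta$ on the other auxiliary vectors. Then $p\in K$, and Lemma 4.1(2) shows that $p$ is a common zero. There are at most $\ell nN_0$ auxiliary vectors. At most a fraction $1/(N-1)$ of them, hence at most $\ell n/2$, are selected. Therefore
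$$\|p\|^2\le4nh^2+\tfrac12\ell nN\eta^2+2\ell nM^2\le5nh^2\sqrt N=80\,n(\ell+1)^2\sqrt N.$$

Choose the largest $\ell\ge1$ with $320(2^\ell-1)(\ell+1)^2\sqrt N\le\kappa^2$. Then $\|p\|\le\kappa/2$ and $\ell=O(\log\kappa)$. By maximality, $nN_0$ is at least a constant times $\sqrt N\kappa^2/\log^2\kappa$. If no such $\ell$ exists, then $\sqrt N\kappa^2<1280N$, and Case 1 already gives the claim. Taking the larger of the two bounds completes the proof. □

**Corollary 4.3.** *In the setting of Theorem 4.2, consider a deterministic method that evaluates every operator once or twice in each iteration. In the worst case, it needs at least an absolute constant times $N\kappa^2/\log^2\kappa$ evaluations to reach $R(x)\le\varepsilon$. This applies to (1.2) with any deterministic choice of parameters and output.*

*Proof.* Set $A_i=0$ for $i>3$. The result is a method for three operators that makes at most six queries per iteration. By Theorem 4.2, it needs at least a constant times $\kappa^2/\log^2\kappa$ iterations. Each costs the original method at least $N$ evaluations. □

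## 5. Conclusion

Under the assumptions on the problem made in [14], Algorithm 1 converges in norm and needs $N\kappa+\sqrt N\kappa^2$ evaluations, up to constant and logarithmic factors, provided that $L\ge1/(4\lambda_0)$. For $N\ge3$ in infinite dimension, Theorem 4.2 shows that this is the deterministic worst-case complexity up to such factors. The parallel scheme (1.2) cannot attain it.

The logarithmic gap remains open, and the lower bound does not cover $N=2$ or randomized methods. Our count excludes arithmetic, including the projections onto $Q$, which are quadratic programs with one constraint for each rejected trial. Theorem 3.8 gives no rate for the fixed point residual.
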